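\documentclass[10pt,aps,pra,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,physics,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{A square-root law for characterizing graph states over quantum networks with bounded memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bell sampling lets a network estimate the graph-basis diagonal of a noisy graph state when the fidelity is promised to exceed $1/2$. We determine, up to logarithms, how the cost grows with the number $n$ of nodes when there is no promise. For every graph, $\mathcal{O}(\sqrt n)$ copies identify an unknown graph-basis state with certainty, and $\mathcal{O}(\sqrt n\log n)$ copies estimate the diagonal of an arbitrary state to constant $\ell_2$ error. The nodes need only Clifford measurements on two copies at a time. With five copies at a time, the measurements can also be designed in polynomial time. Conversely, for almost all graphs, any protocol of local operations and classical communication that handles a fixed number of copies per round, and keeps only classical data between rounds, needs $\Omega(\sqrt{n/\log n})$ copies. For Clifford measurements the bound is $\Omega(\sqrt n)$. We also show that any constant fidelity promise, however small, makes the cost independent of $n$ with two-copy measurements, but not with single-copy measurements.
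\end{abstract}

\maketitle

\section{Introduction}

A quantum network that supplies multipartite entanglement has to be able to diagnose what it supplies. For a graph state~\cite{Hein04}, the natural diagnosis is the diagonal of the delivered state in the graph basis. This diagonal is the probability distribution of the $n$-bit error syndrome. A laboratory holding all $n$ qubits could draw one syndrome from each copy. Separated nodes cannot, because the stabilizer generators commute globally but not node by node. The question is how many more copies this separation costs.

Wang \emph{et al.}~\cite{Wang25} proposed Bell Sampling for Quantum Networks (BSQN), in which each node measures its qubits from two copies in the Bell basis. They showed that $\mathcal{O}(n/\varepsilon^4)$ copies give the diagonal to $\ell_2$ error $\varepsilon$ if the fidelity exceeds $1/2$. Moreno, Elkouss and Soeda~\cite{Moreno26} improved this to the optimal $\Theta(1/\varepsilon^2)$ when the fidelity exceeds $1/2$ by a constant. They asked what can be done at lower fidelity, and whether the same scaling is possible without quantum memory. Some prior knowledge is essential to BSQN. A Bell sample reveals the sum of two syndromes, so all $2^n$ graph-basis states give it the same stabilizer statistics.

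Without prior knowledge, the network must at least identify a pure graph-basis state by local operations and classical communication (LOCC). Single-qubit Pauli measurements do this with one copy per colour of the graph, and sometimes with fewer~\cite{Markham07,Dangniam20}. For a random graph, Li, Wu, Li and Zhu~\cite{LiZhu26} showed that $\Theta(\sqrt n)$ Pauli settings are necessary and sufficient, without an efficient construction. For an arbitrary graph, the best guarantee we know of is a logarithmic number of syndrome bits per copy, which follows from the vertex-minor Ramsey bound of Ref.~\cite{Ascoli26}. This leaves the worst case almost linear in $n$.

Joint measurements on a few copies can change the picture completely. Li, Wang and Zheng~\cite{LiWang26} showed that in odd prime dimension, three copies identify any stabilizer basis, although single-copy protocols may need $\Omega(\sqrt{n/\log n})$. Their protocol uses weights $c_j$ with $\sum_jc_j^2=0$ and $\sum_jc_j\neq0$, which do not exist for qubits. They also proved a lower bound against joint measurements for certain non-stabilizer bases, using the small product overlap of their tensor powers. That argument fails for graph states, since two copies have a large overlap with a product of node-local Bell states.

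In this work, we show that for qubits with bounded memory the answer is $\sqrt n$, up to logarithms. On the constructive side, two copies of \emph{any} graph-basis state can be measured locally so as to reveal $\Omega(\sqrt n)$ syndrome bits. With five copies, such a measurement can be found in polynomial time. This gives a sublinear protocol for the diagonal of an arbitrary state. In the other direction, no fixed number of jointly measured copies does substantially better on a typical graph, even with adaptive non-Clifford measurements. Our results also answer the two questions of Ref.~\cite{Moreno26} above, as far as the dependence on $n$ is concerned.

Section~\ref{sec:prelim} fixes the notation and the measurement model. Section~\ref{sec:upper} gives the protocols and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:summary} discusses what remains open. Complete proofs are in the appendices.

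\section{Preliminaries}\label{sec:prelim}

We write $V=\F^n$ with $n\ge2$, and take logarithms to base two. The graph is always known to the nodes. ``Almost all graphs'' refers to the uniform distribution on graphs with vertex set $\{1,\dots,n\}$.

\subsection{Graph states}

Let $A$ be the adjacency matrix of $G$. For $x\in V$, let $S_x$ be the product of the generators $X_v\prod_{u\sim v}Z_u$ over all $v$ with $x_v=1$. Up to sign, $S_x=X^xZ^{Ax}$. The graph basis consists of the states $\ket{\Phi_b}=Z^b\ket{\Phi_G}$, which satisfy
\begin{equation}
S_x\ket{\Phi_b}=(-1)^{b\cdot x}\ket{\Phi_b}.
\end{equation}
We call $b$ the syndrome and write $\Phi_b$ for the projector. The diagonal of $\rho$ is the probability vector $\mathbf a$ with entries $a_b=\Tr(\rho\Phi_b)$, and $a_0$ is the fidelity. The factors of $S_x$ and $S_{x'}$ at node $i$ commute exactly when
\begin{equation}
\omega_i(x,x')\equiv x_i(Ax')_i+x_i'(Ax)_i
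\end{equation}
vanishes. Every qubit stabilizer basis is a graph basis up to local Clifford gates~\cite{VdN04}, so our protocols apply to all of them.

\subsection{Local measurements on several copies}

\begin{definition}[$k$-copy protocol]\label{def:protocol}
In each round, the nodes receive $k$ fresh copies of $\rho$, and node $i$ holds qubit $i$ of each. They perform an LOCC measurement, which may depend on $G$ and on all earlier outcomes. They share no other entanglement and keep only classical data between rounds.
\end{definition}

Our constructions use measurements of the following special kind.

\begin{definition}[Setting]\label{def:setting}
A $k$-copy setting is a subspace $\mathcal X\le V^k$ such that
\begin{equation}\label{eq:setting}
\sum_{l=1}^k\omega_i(x_l,x_l')=0
\end{equation}
for every node $i$ and all tuples $(x_l),(x_l')\in\mathcal X$. The setting \emph{reads} the subspace $Y=\{x_1+\dots+x_k:(x_l)\in\mathcal X\}$.
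\end{definition}

By Eq.~\eqref{eq:setting}, the operators $S_{x_1}\otimes\dots\otimes S_{x_k}$ have commuting factors at each node. One local Clifford measurement per node therefore gives all their eigenvalues. These operators are diagonal in the graph basis. Hence, on $\rho^{\otimes k}$, the outcome is distributed as the linear function
\begin{equation}\label{eq:outcome}
(x_l)\longmapsto\sum_l b_l\cdot x_l ,
\end{equation}
where $b_1,\dots,b_k$ are independent samples from $\mathbf a$. If they all equal $b$, we learn $b\cdot y$ for every $y\in Y$.

Bell sampling~\cite{Montanaro17} is the setting $\{(x,x):x\in V\}$. It returns $b_1+b_2$, but it reads only $Y=\{0\}$.

\section{Estimating graph states without a fidelity promise}\label{sec:upper}

\subsection{Reading the syndrome}

\begin{theorem}\label{thm:read}
For every graph on $n$ vertices and $k\in\{2,5\}$, there are $J=\mathcal O(\sqrt n)$ $k$-copy settings that read subspaces with $Y_1\oplus\dots\oplus Y_J=V$. For $k=5$, a randomized algorithm finds them in expected polynomial time. In particular, $\mathcal O(\sqrt n)$ copies of $\Phi_b$ determine $b$ with certainty, using nonadaptive local Clifford measurements.
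\end{theorem}

The proof is in Appendix~\ref{app:read}, and the two-copy construction shows where the square root comes from. Set aside $t$ nodes and measure the others in Pauli bases. There are exponentially many choices of bases, but only $2^{\mathcal O(t^2)}$ stabilizer groups that can remain on the $t$ nodes. When $t$ is a small multiple of $\sqrt n$, two very different choices must leave the same group. We use one choice on each copy, and perform Bell measurements on the $t$ nodes only. This compares \emph{different} stabilizer elements of the two copies, so the syndrome no longer cancels. A rank dichotomy makes the argument work for every graph.

For five copies, we replace the pigeonhole step by linear algebra. The commutation conditions become $\mathcal O(t^2)$ quadratic equations, and two of the copies supply a correction that makes these equations easy to solve.

\subsection{Sample complexity}

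For a noisy state, each setting returns pieces of different syndromes. Algorithm~\ref{alg} assembles the pieces by extending and pruning a short list, in the manner of Kushilevitz and Mansour~\cite{KM93}. The pruning uses random stabilizer measurements, as in direct fidelity estimation~\cite{Flammia11}. For a linear functional $\beta$ on a subspace $K\le V$, let $a(\beta)$ be the total weight of the syndromes that restrict to $\beta$. Then
\begin{equation}\label{eq:mass}
a(\beta)=\E_{x\in K}\,(-1)^{\beta(x)}\Tr(\rho S_x).
\end{equation}

\begin{algorithm}[H]
\caption{: Diagonal estimation without a promise}\label{alg}
\begin{algorithmic}[1]
\Require Settings reading $Y_1,\dots,Y_J$, and $\theta=\varepsilon^2/2$.
\Ensure A sparse estimate $\hat{\mathbf a}$.
\State Start a list with the functional on $\{0\}$.
\For{$j=1,\dots,J$}
\State Repeat setting $j$ and record the functionals seen on $Y_j$.
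\State Extend each list entry by each recorded functional.
\State Estimate the weights of the extensions by Eq.~\eqref{eq:mass}.
\State Keep those with estimate at least $3\theta/4$.
\EndFor
\State Output the estimates on the final list, and zero elsewhere.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:learn}
Let $G$ be any graph, $\rho$ any state, and $0<\varepsilon,\delta\le1/2$. With probability at least $1-\delta$, an estimate with $\Vert\hat{\mathbf a}-\mathbf a\Vert_2\le\varepsilon$ can be obtained as follows.

(a) With no promise, a $k$-copy protocol with $k\in\{2,5\}$ uses $\mathcal O\big(\sqrt n\,\varepsilon^{-2k}\log\frac{n}{\varepsilon\delta}\big)$ copies.

(b) If $a_0\ge F$ is promised for some $F>0$, a two-copy protocol uses $\mathcal O\big((\varepsilon^{-4}+F^{-1}\varepsilon^{-2})\log\frac1{\varepsilon\delta F}\big)$ copies.

Both protocols use local Clifford measurements. Given the settings, their classical running time is polynomial in $n$ and the number of copies.
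\end{theorem}

Appendix~\ref{app:learn} contains the proof. For $k=2$, part (a) replaces the factor $n$ in the bound of Ref.~\cite{Wang25} by $\sqrt n$, up to a logarithm, and drops the promise. Part (b) shows that fidelity $1/2$ is not a threshold for size-independent estimation.

\section{Limits of local characterization}\label{sec:lower}

\subsection{Networks with bounded memory}

Every effect of an LOCC measurement is a nonnegative combination of projectors onto product vectors $\phi=\phi_1\otimes\dots\otimes\phi_n$, with $\phi_i\in(\mathbb C^2)^{\otimes k}$. This is the only property of LOCC that we use. We treat two cases, each described by a parameter $s$.
\begin{itemize}
\item[(U)] The unit vectors $\phi_i$ are unrestricted, and $s=2^k\log n$.
\item[(M)] The $\phi_i$ come from a menu of at most $2^s$ unit vectors, where $s\ge k$ and the menu does not depend on $G$.
\end{itemize}
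Local stabilizer operations fall under (M) with $s=\mathcal O(k^2)$. Their menu is the set of $k$-qubit stabilizer states.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Fix $1\le k\le n$ and one of the cases (U) and (M). For all but a $2^{-n}$ fraction of graphs $G$, there is a state $\tau_G$ such that
\begin{equation}\label{eq:dom}
\mel{\phi}{\Phi_b^{\otimes k}}{\phi}\le 2^{Ck\sqrt{ns}}\mel{\phi}{\tau_G}{\phi}
\end{equation}
for all $b$ and all allowed product vectors $\phi$. For $k=1$, we have $\tau_G=I/2^n$. For these graphs, a $k$-copy protocol with allowed effects that consumes $N$ copies identifies a uniformly random $b$ with probability at most $2^{CN\sqrt{ns}-n}$.
\end{theorem}

Estimating the diagonal of $\Phi_b$ to $\ell_2$ error below $1/\sqrt2$ identifies $b$. For fixed $k$, both tasks therefore need $\Omega(\sqrt{n/\log n})$ copies, and $\Omega(\sqrt n)$ copies with Clifford measurements. The latter bound matches Theorem~\ref{thm:read}. The exponent remains $1/2$ for all $k=o(\log n)$ in general, and for all $k=n^{o(1)}$ with Clifford measurements.

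The proof is in Appendix~\ref{app:lower}. For $k=1$, Eq.~\eqref{eq:dom} is a product-overlap bound of the kind studied in Refs.~\cite{Ghosh24,LiWang26}. For $k\ge2$, the maximally mixed state cannot serve as $\tau_G$, since Bell sampling has outcomes that are $2^n$ times more likely on $\Phi_b^{\otimes2}$. We instead build a state that keeps every Bell-type coherence of $G$ and forgets $b$. The comparison relies on a hypercontractive inequality of Evra, Kindler and Lifshitz~\cite{EKL24}.

Taking a single round, with $k=N$, also gives polynomial bounds without any limit on memory. Stabilizer protocols need $N=\Omega(n^{1/4})$. Alternatively, suppose each node applies at most $g$ gates and single-qubit measurements from a fixed finite set. After its leftover qubits are measured, its effect is specified by $\mathcal O((N+g)\log(N+g))$ bits. Case (M) then gives $N+g=\Omega((n/\log n)^{1/3})$.

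\subsection{Networks without memory}

\begin{theorem}\label{thm:nomem}
Fix $0<F<1$, and promise that $a_0\ge F$. For all but a $2^{-n}$ fraction of graphs, a one-copy protocol with success probability $2/3$ needs

(a) $\Omega(\sqrt{n/\log n})$ copies to estimate $\mathbf a$ to $\ell_2$ error below $(1-F)/\sqrt2$;

(b) $2^{n-\mathcal O(\sqrt{n\log n})}$ copies to estimate all the values $\Tr(\rho S_x)$ to additive error below $(1-F)/4$.
\end{theorem}

We prove this in Appendix~\ref{app:nomem}. By part (a), the size-independent scaling of Ref.~\cite{Moreno26} requires quantum memory on typical graphs.

Part (b) locates the exponential advantage of Bell sampling. For the $\ell_2$ task the advantage is only polynomial, since Eq.~\eqref{eq:mass} with $K=V$ estimates all entries to constant error from $\mathcal O(n)$ single copies. However, the analysis in Ref.~\cite{Wang25} shows that BSQN also estimates every stabilizer expectation value from $\mathcal O(n)$ copies. For that task, no grouping or adaptive choice of single-copy local measurements avoids the cost $2^{n-o(n)}$. Table~\ref{tab} collects the results.

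\begin{table}[t]
\caption{\label{tab}Copies needed for almost all graphs, at sufficiently small constant error and constant $F\in(0,1)$. Tildes hide logarithms. The upper bounds for $k\ge2$ hold for every graph. The $\sqrt n$ upper bounds for $k=1$ use the settings of Ref.~\cite{LiZhu26}, together with Algorithm~\ref{alg}.}
\begin{ruledtabular}
\begin{tabular}{lcc}
Task & $k=1$ & fixed $k\ge2$\\ \hline
Identify $\Phi_b$ & $\tilde\Theta(\sqrt n)$ & $\tilde\Theta(\sqrt n)$\\
Estimate $\mathbf a$, no promise & $\tilde\Theta(\sqrt n)$ & $\tilde\Theta(\sqrt n)$\\
Estimate $\mathbf a$, $a_0\ge F$ & $\tilde\Theta(\sqrt n)$ & $\mathcal O(1)$\\
All $\Tr(\rho S_x)$, $a_0\ge F>1/2$ & $2^{n\pm o(n)}$ & $\mathcal O(n)$~\cite{Wang25}
\end{tabular}
\end{ruledtabular}
\end{table}

\section{Summary and outlook}\label{sec:summary}

For a network that measures a fixed number $k\ge2$ of copies at a time, the worst-case cost of graph-diagonal characterization without a promise is $\sqrt n$, up to logarithms. Two copies already attain this scaling on every graph, and five copies attain it in polynomial time. On typical graphs, neither bounded memory nor a fidelity promise alone removes the dependence on $n$. Together they do.

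Several questions remain. Our bounds are asymptotic, and we have not optimized the constants, the logarithms or the dependence on $\varepsilon$. We do not know how to find the two-copy settings efficiently. Our lower bounds are not tight when nodes keep quantum information throughout the protocol, and we prove no polynomial bound when both memory and local computation are unrestricted. Finally, we do not know whether Theorem~\ref{thm:read} holds for $k=1$. This would amount to a quadratic bound on the vertex-minor Ramsey number of Ref.~\cite{Ascoli26}.

\onecolumngrid
\appendix

\section{Proof of Theorem~\ref{thm:read}}\label{app:read}

The theorem follows from a statement about a single setting.

\begin{lemma}\label{lem:one}
There is a constant $m_0$ such that the following holds for every graph on $m\ge m_0$ vertices, with $t=\lfloor\sqrt m/20\rfloor$. Some two-copy setting reads at least $t/2$ dimensions. A five-copy setting that does so can be found in expected polynomial time.
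\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:read}]
Suppose the subspaces read so far sum to $K$, of codimension $m$. Choose a set $U$ of $m$ vertices with $K\oplus\F^U=V$. A setting for the induced graph $G[U]$, extended by zeros, is a setting for $G$. Indeed, $\omega_i$ is unchanged for $i\in U$, and it vanishes on vectors supported on $U$ for $i\notin U$.

For large $m$, Lemma~\ref{lem:one} thus reads at least $\sqrt m/50$ new dimensions. This lowers $\sqrt m$ by at least $1/100$. Once $m$ is below a constant, we read one generator at a time. The total is $100\sqrt n+\mathcal O(1)$ settings.
\end{proof}

It remains to prove Lemma~\ref{lem:one}. A one-copy setting becomes a $k$-copy setting by padding with zeros.

\subsection{Frames and a rank dichotomy}

A \emph{frame} is a choice $L\in\{X,Y,Z\}^m$. Put $X^+=Y$, $Y^+=Z$ and $Z^+=X$. Up to phase, each stabilizer element can be written as $\bigotimes_i(L_i^+)^{p_i}L_i^{r_i}$, where $p$ and $r$ depend linearly on its label $x$. In these coordinates, $\omega_i=p_ir_i'+p_i'r_i$.

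Call $L$ \emph{regular} if only the identity has $p=0$. Then $x\mapsto p$ is a bijection, and $r=Rp$ for a matrix $R=R(L)$. This matrix is symmetric, because stabilizer elements commute. The all-$Z$ frame is regular, with $R=A$.

For a set $T$ of $t$ nodes and a subspace $W\le\F^T$, define
\begin{equation}
B(W)=\{i\notin T:(Ry)_i=1\text{ for some }y\in W\}.
\end{equation}
Call $T$ \emph{spread} if $|B(W)|\ge(m-t)/64$ whenever $\dim W\ge t/2$.

\begin{lemma}\label{lem:dich}
For every regular frame, at least one of the following holds.

(i) A uniformly random set of $t$ nodes is spread with probability at least $1/3$.

(ii) A randomized polynomial-time procedure finds, with probability at least $1/18$, a one-copy setting that reads at least $t/2$ dimensions.
\end{lemma}

\begin{proof}
Choose a random set $P$ of $8t$ nodes, and random distinct nodes $u_1,\dots,u_t$ outside $P$. Let $\gamma_j$ be the probability that the column $R_{P,u_j}$ lies in the span of $R_{P,u_1},\dots,R_{P,u_{j-1}}$. By exchangeability, $\gamma_j\le\gamma_t$.

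Suppose $\gamma_t\le1/4$, and put $T=\{u_1,\dots,u_t\}$. Then $\E[t-\rk R_{P,T}]=\sum_j\gamma_j\le t/4$. By Markov's inequality, $\E_P\rk R_{P,T}\ge5t/8$ for at least a third of all $T$. Fix such a $T$, and let $\dim W\ge t/2$. Rows of $R_{P,T}$ outside $B(W)$ annihilate $W$, so $\rk R_{P,T}\le t/2+|P\cap B(W)|$. Averaging over $P$ gives $t/8\le8t|B(W)|/(m-t)$. This is (i).

Suppose $\gamma_t>1/4$. Choose random disjoint sets $U$ and $T'$ of sizes $8t+1$ and $t-1$. Call $u\in U$ good if $R_{U\setminus u,u}=R_{U\setminus u,T'}c_u$ for some vector $c_u$. The expected number of good nodes is $(8t+1)\gamma_t>2t$. Hence at least $3t/2$ nodes are good with probability at least $(t/2)/(8t+1)\ge1/18$.

Choose a diagonal matrix $\Delta$ such that column $u$ of $R_{U,U}+\Delta$ equals $R_{U,T'}c_u$ for each good $u$. These columns span fewer than $t$ dimensions, so the kernel of $R_{U,U}+\Delta$ has dimension at least $t/2$. A kernel vector $p$, extended by zeros, has $r_i=\Delta_{ii}p_i$ on $U$ and $p_i=0$ elsewhere. Every $\omega_i$ therefore vanishes on this kernel. This is (ii).
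\end{proof}

\subsection{Two copies}

We may assume that no one-copy setting reads $t/2$ dimensions. By Lemma~\ref{lem:dich}, every regular frame then has a spread set. Fix one for each frame.

We first count the regular frames. In any frame, the elements with $p=0$ form a one-copy setting, so they have dimension below $t/2$. Suppose one of them, $S_x$, acts nontrivially at node $i$, and change $L_i$. An element with $p=0$ in the new frame commutes with $S_x$ at all other nodes. It must then commute with $S_x$ at $i$ as well, so it is trivial there. The new subspace $\{p=0\}$ is thus contained in the old one, and it omits $x$. It follows that every frame is within Hamming distance $t$ of a regular frame. So at least $3^m(2m+1)^{-t}$ frames are regular.

Classify the regular frames by their spread set $T$, the restriction $L|_T$, and the matrix $R_{T,T}$. There are at most $m^t3^t2^{t(t+1)/2}$ classes. For large $m$, some class $\mathcal F$ therefore has
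\begin{equation}
|\mathcal F|\ge3^m2^{-t^2}.
\end{equation}

For $L\in\mathcal F$ and $y\in\F^T$, let $x_L(y)$ label the stabilizer element with $p=y$ in frame $L$. Its factors on $T$ are the same for all $L\in\mathcal F$. Its factor at $i\notin T$ is $L_i^{(R(L)y)_i}$. Hence, for any $L,L'\in\mathcal F$,
\begin{equation}
\mathcal X=\{(x_L(y),x_{L'}(y)):y\in\F^T\}
\end{equation}
is a setting. The two terms of Eq.~\eqref{eq:setting} are equal on $T$, and both vanish off $T$. This setting reads $t-\dim W$ dimensions, where $W=\{y:x_L(y)=x_{L'}(y)\}$.

Now fix $L\in\mathcal F$, and define $B(\cdot)$ using $R(L)$. Comparing factors shows that $L_i'=L_i$ for every $i\in B(W)$. The space $\F^T$ has at most $2^{t^2}$ subspaces. So the number of $L'$ with $\dim W\ge t/2$ is at most $2^{t^2}3^{m-(m-t)/64}$. Since $2t^2\le m/200$, this is less than $|\mathcal F|$. Any remaining $L'$ gives the required setting.

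\subsection{Five copies in polynomial time}

We need a way to solve quadratic equations up to a bilinear correction. The middle step below is an algorithmic form of the fact that a linear space of low-rank quadratic forms becomes linear on a large subspace~\cite{HS10}.

\begin{lemma}\label{lem:quad}
Let $Q:\F^h\to\F^\mu$ have degree at most two, with $Q(0)=0$. Let $\Psi(d,e)=Q(d+e)+Q(d)+Q(e)$. In randomized polynomial time, one can find a vector $f$ and a subspace $K_0$ such that $Q(d)\in\Psi(\F^h,f)$ for all $d\in K_0$. With probability at least $1/2$, the codimension of $K_0$ is at most $3\mu$.
\end{lemma}

\begin{proof}
For $\zeta\in\F^\mu$, let $M_\zeta$ be the symmetric bilinear form $\zeta\cdot\Psi$. Choose $f$ uniformly. The subspace $\mathcal Z=\{\zeta:M_\zeta f=0\}$ is the annihilator of $\Psi(\F^h,f)$. A given $\zeta$ lies in $\mathcal Z$ with probability $2^{-\rk M_\zeta}$. By a union bound, with probability at least $1/2$, every $\zeta\in\mathcal Z$ has $\rk M_\zeta\le\mu$.

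Start with $K=\F^h$. While some form $M=M_{\zeta_0}$ with $\zeta_0\in\mathcal Z$ has rank $r>0$ on $K$, replace $K$ by the radical $K'$ of $M|_K$. It suffices to test a basis of $\mathcal Z$. We claim that every symmetric form $M'$ satisfies
\begin{equation}\label{eq:rankdrop}
\rk M'|_K+\rk(M'+M)|_K\ge2\rk M'|_{K'}+r.
\end{equation}
To see this, choose $K_1\le K'$ of dimension $\rk M'|_{K'}$ on which $M'$ is nondegenerate. Let $K_2$ be its $M'$-orthogonal complement in $K$. The splitting $K=K_1\oplus K_2$ is also orthogonal for $M$, which vanishes on $K_1$ and has rank $r$ on $K_2$. Subadditivity of rank on $K_2$ gives Eq.~\eqref{eq:rankdrop}.

Average Eq.~\eqref{eq:rankdrop} over $M'=M_\zeta$ with $\zeta\in\mathcal Z$. This shows that the mean rank falls by at least $r/2$ whenever $\dim K$ falls by $r$. If the mean rank starts at most $\mu$, the final $K$ has codimension at most $2\mu$. On that $K$, every function $\zeta\cdot Q$ with $\zeta\in\mathcal Z$ is linear. Let $K_0$ be their common kernel, which has codimension at most $\mu$ in $K$. For $d\in K_0$, the vector $Q(d)$ is annihilated by $\mathcal Z$, as required.
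\end{proof}

Work in the all-$Z$ frame. Choose a random set $T$ of $t$ nodes, with complement $H$. For $d\in\F^H$ and $y\in\F^T$, both extended by zeros, put $w_d(y)=d\circ Ay$, where $\circ$ is the entrywise product. Let $Q(d)$ be the symmetric bilinear form on $\F^T$ given by
\begin{equation}
Q(d)(y',y)=w_d(y')^{\mathsf T}A\,w_d(y).
\end{equation}
This is a quadratic map with $\mu=t(t+1)/2$ components. Its polarization is
\begin{equation}
\Psi(e,f)(y',y)=w_e(y')^{\mathsf T}A\,w_f(y)+w_f(y')^{\mathsf T}A\,w_e(y).
\end{equation}
Apply Lemma~\ref{lem:quad}, choose $d\in K_0$ uniformly, and solve the linear system $\Psi(e,f)=Q(d)$ for $e$. Define the following linear functions of $y\in\F^T$:
\begin{equation}
w=w_d(y),\quad u_1=w_e(y),\quad v_1=w_f(y),\quad u_0=y,\quad v_0=d\circ Aw+e\circ Av_1+f\circ Au_1 .
\end{equation}
With $\bar w=w+u_0+v_0$, let $\mathcal X$ consist of the tuples
\begin{equation}
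(\,w+u_0,\ \ w+v_0,\ \ \bar w+u_1,\ \ \bar w+v_1,\ \ \bar w+u_1+v_1\,).
\end{equation}
The five entries sum to $w$.

We check that $\mathcal X$ is a setting. Let primes denote the vectors belonging to a second parameter $y'$. Expanding by bilinearity modulo two, the left side of Eq.~\eqref{eq:setting} is
\begin{equation}
\big[\omega_i(w,w')+\omega_i(u_1,v_1')+\omega_i(v_1,u_1')\big]+\big[\omega_i(u_0,v_0')+\omega_i(v_0,u_0')\big].
\end{equation}
For $i\in H$, each bracket equals $(Ay)_i(v_0')_i+(Ay')_i(v_0)_i$, so the two cancel. For $i\in T$, the vectors $w,u_1,v_1,v_0$ vanish at $i$. The first bracket is then zero, and the second is $y_i(Av_0')_i+y_i'(Av_0)_i$. This is also zero, because $Av_0$ vanishes on $T$: for every $y'\in\F^T$,
\begin{equation}
y'^{\mathsf T}Av_0=(Ay')\cdot v_0=\big(Q(d)+\Psi(e,f)\big)(y',y)=0 .
\end{equation}

The setting reads the image of $w_d$. Suppose $T$ is spread and $K_0$ has codimension at most $3\mu$. If $W=\ker w_d$, then $d$ vanishes on $B(W)$. A union bound over subspaces gives, for large $m$,
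\begin{equation}
\Pr_d[\dim\ker w_d\ge t/2]\le2^{t^2+3\mu-(m-t)/64}\le\tfrac12 ,
\end{equation}
since $t^2+3\mu\le4t^2\le m/100$.

In case (i) of Lemma~\ref{lem:dich}, this construction thus reads $t/2$ dimensions with probability at least $1/12$. In case (ii), the one-copy procedure does so with probability at least $1/18$. We run both, compute the dimensions read, and repeat until one succeeds. This proves Lemma~\ref{lem:one}. \qed

\section{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

Put $\theta=\varepsilon^2/2$, and call $b$ heavy if $a_b\ge\theta$. There are at most $1/\theta$ heavy syndromes.

(a) For each setting, fix a linear right inverse of the sum map $\mathcal X\to Y_j$. Composing it with the outcome~\eqref{eq:outcome} gives a functional on $Y_j$. For heavy $b$, this functional equals $b|_{Y_j}$ with probability at least $\theta^k$. Repeat each setting $r=\lceil\theta^{-k}\ln(2J/\theta\delta)\rceil$ times. Except with probability $\delta/2$, every restriction of every heavy syndrome is then recorded.

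At stage $j$, the candidates are functionals on $K=Y_1\oplus\dots\oplus Y_j$. We abort if a list ever exceeds $2/\theta$ entries, so there are at most $2r/\theta$ candidates. On fresh copies, measure $S_x$ for uniformly random $x\in K$. By Eq.~\eqref{eq:mass}, each outcome gives an unbiased $\pm1$ estimate of $a(\beta)$ for all candidates at once. By Hoeffding's inequality, $\mathcal O(\theta^{-2}\log(rJ/\theta\delta))$ copies make all errors at most $\theta/4$, except with probability $\delta/2J$.

Suppose none of these failures occurs. Every retained functional has weight at least $\theta/2$, so we never abort. The restriction of a heavy syndrome has weight at least $\theta$, so by induction it is always retained. The final list therefore contains all heavy syndromes, and
\begin{equation}\label{eq:l2}
\Vert\hat{\mathbf a}-\mathbf a\Vert_2^2\le\frac2\theta\Big(\frac\theta4\Big)^2+\sum_{b:\,a_b<\theta}a_b^2\le\frac{9\theta}8\le\varepsilon^2 .
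\end{equation}
The number of copies is $\mathcal O(J\theta^{-k}\log(J/\theta\delta))$. The argument also works for one-copy settings, with $\theta^{-2}$ in place of $\theta^{-k}$.

(b) A Bell sample $b_1+b_2$ equals a given heavy $b$ with probability at least $a_0a_b\ge F\theta$. So $r=\lceil(F\theta)^{-1}\ln(2/\theta\delta)\rceil$ Bell samples include all heavy syndromes, except with probability $\delta/2$. Apply one pruning step to these candidates with $K=V$, using $\mathcal O(\theta^{-2}\log(r/\delta))$ copies. Equation~\eqref{eq:l2} holds as before. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first prove Eq.~\eqref{eq:dom} for one fixed vector $\phi$, with a failure probability small enough for a union bound over product vectors.

\subsection{Functions of a random matrix}

Let $\cM=\F^{n\times n}$. For $M\in\cM$, put
\begin{equation}
\ket{\psi_M}=2^{-n/2}\sum_{x\in V}(-1)^{x^{\mathsf T}Mx}\ket x .
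\end{equation}
This is $\ket{\Phi_b}$ for the graph $G(M)$ with adjacency matrix $M+M^{\mathsf T}$, where $b$ is the diagonal of $M$. A uniform $M$ gives a uniform pair $(G,b)$.

The characters of $\cM$ are $\chi_\xi(M)=(-1)^{\sum_{ij}\xi_{ij}M_{ij}}$. A function has \emph{degree} at most $d$ if it is a combination of characters with $\rk\xi\le d$. We write $g^{\le d}$ for the orthogonal projection of $g$ onto these functions. Label the computational basis of $k$ copies by $n\times k$ matrices $X$. The amplitude of $X$ in $\ket{\psi_M}^{\otimes k}$ is $2^{-nk/2}\chi_{XX^{\mathsf T}}(M)$. Hence $M\mapsto\langle\phi|\psi_M^{\otimes k}\rangle$ has degree at most $k$.

For $W\le V$ of dimension $t$, a \emph{cell of order $t$} is a coset of
\begin{equation}
\cM_W=\{M:Mw=M^{\mathsf T}w=0\text{ for all }w\in W\}.
\end{equation}
The space $\cM_W$ consists of the bilinear forms on $V/W$. A cell is thus a copy of $\F^{(n-t)\times(n-t)}$, with its own notions of degree and of subcells, and orders add. Restriction to a cell does not increase degree. Every function on a cell extends to $\cM$ with the same degree, by lifting characters. The indicator of a cell of order $t$ has degree at most $2t$, since its Fourier support is $W\otimes V+V\otimes W$.

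All norms and inner products of functions use uniform probability measures. Let $\Gamma_d(h)$ be the largest value of $\Vert h|_\cC\Vert_2$ over cells $\cC$ of order at most $d$.

We use one external result, Theorem~1.13 of Ref.~\cite{EKL24}, which builds on Ref.~\cite{EKL23}. Over $\F$ it says the following. Let $h$ have degree at most $d$. Suppose that $|h|^2$ has mean at most $\epsilon$ on every coset of every space $\{M:V'\le\ker M,\ \operatorname{im}M\le W'\}$ with $\dim V'+\operatorname{codim}W'=d$. Then, for every power of two $\ell\ge4$,
\begin{equation}
\Vert h\Vert_\ell^\ell\le2^{200d^2\ell^2}\,\Vert h\Vert_2^2\,\epsilon^{\ell/2-1}.
\end{equation}
Each such coset is a disjoint union of cells with $W=V'+W'^\perp$, which have order at most $d$. For matrices of size at least $d$, it follows that
\begin{equation}\label{eq:hyper}
\Vert h\Vert_\ell\le2^{200d^2\ell}\,\Gamma_d(h).
\end{equation}

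\begin{lemma}\label{lem:proj}
For $d\ge1$ and any real function $g$ on $\cM$,
\[
\Gamma_d(g^{\le d})\le2^{14d^2}\max_\cC\Vert(g|_\cC)^{\le d}\Vert_2 ,
\]
where the maximum is over cells of order at most $d$.
\end{lemma}

\begin{proof}
Let $\pi$ be the law of $uv^{\mathsf T}$ for independent uniform $u,v\in V$. Convolution with $\pi$ multiplies $\chi_\xi$ by $2^{-\rk\xi}$. Let $P$ be the polynomial of degree at most $3d$ with $P(2^{-r})=1$ for $0\le r\le d$ and $P(2^{-r})=0$ for $d<r\le3d$. The interpolation points are at least $2^{-3d}$ apart. By Lagrange's formula, the absolute values of the coefficients of $P$ sum to at most $(3d+1)2^{3d+9d^2}\le2^{14d^2}$. So the signed measure $\nu=P(\pi)$, formed from convolution powers, has total variation at most $2^{14d^2}$. It satisfies $\nu*h=h^{\le d}$ whenever $h$ has degree at most $3d$.

Let $\cC$ have order at most $d$, and let $f$ be a unit-norm function of degree at most $d$ on $\cC$. Let $h$ equal $f/\Pr(\cC)$ on $\cC$ and zero elsewhere. Then $h$ has degree at most $3d$, and
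\begin{equation}
\langle g^{\le d}|_\cC,f\rangle=\langle g^{\le d},h\rangle=\langle g,\nu*h\rangle=\sum_M\nu(M)\,\langle g,h(\cdot+M)\rangle .
\end{equation}
Each inner product on the right is taken on the cell $\cC+M$, between $g$ and a unit-norm function of degree at most $d$. Its absolute value is at most $\Vert(g|_{\cC+M})^{\le d}\Vert_2$. Choosing $f$ proportional to $g^{\le d}|_\cC$ finishes the proof.
\end{proof}

The next lemma says that, inside a suitable cell, a set of matrices cannot make any low-degree function much larger than average. Passing to a restriction on which a set looks pseudorandom is an idea familiar from presampling and lifting arguments~\cite{Unruh07,Goos16}, and from Ref.~\cite{EKL24}.

\begin{lemma}\label{lem:cell}
Let $1\le k\le n$ and $nk\le D\le n^2/9$. Let $\cB\subseteq\cM$ have density at least $2^{-D}$. There is a cell $\cC$ of order at most $\sqrt D$ that meets $\cB$, such that every function $f$ of degree at most $k$ satisfies
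\[
\E_{\cB\cap\cC}|f|^2\le2^{C_1k\sqrt D}\,\E_\cC|f|^2 .
\]
Here $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Note that $k\le\sqrt D$. Let $g$ be the indicator of $\cB$, put $d=2k$, and write $e(\cC)=\Vert(g|_\cC)^{\le d}\Vert_2$. Choose $\cC$ to maximize $e(\cC)2^{-t\sqrt D}$, where $t$ is the order of $\cC$. We have $e(\cM)\ge2^{-D}$ and $e(\cC)\le1$. Hence $t\le\sqrt D$ and $e(\cC)\ge2^{-D}$. In particular, $n-t\ge d$. The density $\alpha$ of $\cB$ in $\cC$ satisfies $\alpha\ge e(\cC)^2\ge2^{-2D}$.

From now on we work inside $\cC$, and put $h=(g|_\cC)^{\le d}$. By maximality, each subcell $\cC'$ of relative order at most $d$ has $e(\cC')\le2^{d\sqrt D}e(\cC)$. Choose a power of two $\ell$ with $4\sqrt D/k\le\ell<8\sqrt D/k$. Lemma~\ref{lem:proj} and Eq.~\eqref{eq:hyper} give
\begin{equation}
\Vert h\Vert_\ell\le\kappa\,e(\cC),\qquad\kappa=2^{200d^2\ell+14d^2+d\sqrt D}=2^{\mathcal O(k\sqrt D)}.
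\end{equation}
By H\"older's inequality, $e(\cC)^2=\langle g,h\rangle\le\alpha^{1-1/\ell}\kappa\,e(\cC)$. Therefore
\begin{equation}
\Vert h\Vert_\ell\le\kappa^2\alpha^{1-1/\ell}\le\kappa^22^{2D/\ell}\alpha .
\end{equation}

Now let $f$ have degree at most $k$. At most $2^{2nk}$ matrices have rank at most $k$, so Cauchy--Schwarz gives $\max_\cC|f|^2\le2^{2nk}\E_\cC|f|^2$. Since $|f|^2$ has degree at most $d$,
\begin{equation}
\alpha\,\E_{\cB\cap\cC}|f|^2=\langle h,|f|^2\rangle\le\Vert h\Vert_\ell\,\big\Vert|f|^2\big\Vert_{\ell/(\ell-1)}\le\Vert h\Vert_\ell\,2^{2nk/\ell}\,\E_\cC|f|^2 .
\end{equation}
The claim follows because $nk/\ell\le D/\ell\le k\sqrt D/4$.
\end{proof}

\subsection{A state that forgets the syndrome}

Call $\Lambda\le\F^k$ \emph{isotropic} if $u\cdot u'=0$ for all $u,u'\in\Lambda$. These subspaces also organize the Clifford commutant~\cite{GNW21}. Let $V\otimes\Lambda$ be the space of $n\times k$ matrices whose rows lie in $\Lambda$. For a set $c$ of matrices, let $\Pi_c$ project onto the span of the corresponding computational basis vectors. Define
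\begin{equation}
\sigma_{G,\Lambda}=\sum_{c}\Pi_c\,\Phi_b^{\otimes k}\,\Pi_c ,
\end{equation}
where $c$ runs over the cosets of $V\otimes\Lambda$.

This state does not depend on $b$. Indeed, $b$ multiplies the amplitude of $X$ by $(-1)^{b^{\mathsf T}X\mathbf 1}$, where $\mathbf 1$ is the all-ones vector. Every $u\in\Lambda$ has $u\cdot\mathbf 1=u\cdot u=0$, so this sign is constant on each coset. This is the step that fails in odd dimension.

Let $\sigma_G$ be the average of $\sigma_{G,\Lambda}$ over all isotropic $\Lambda$, of which there are at most $2^{k^2}$. Note that $\sigma_{G,\{0\}}=I/2^{nk}$, and that this is the only term when $k=1$.

\begin{lemma}\label{lem:dom}
Let $\cC$ be a cell of order $t<n$. For every $M\in\cC$,
\[
\E_{M'\in\cC}\,\ketbra{\psi_{M'}}{\psi_{M'}}^{\otimes k}\le2^{tk+9k^2}\sigma_{G(M)} .
\]
\end{lemma}

\begin{proof}
Let $\cC=M+\cM_W$ and $\bar V=V/W$. Let $\bar X$ be the $(n-t)\times k$ matrix obtained by reducing the columns of $X$ modulo $W$. We identify a set of matrices $\bar X$ with its preimage. Put $\Omega_\xi=\{\bar X:\bar X\bar X^{\mathsf T}=\xi\}$ and $\Theta=\ketbra{\psi_M}{\psi_M}^{\otimes k}$. By orthogonality of characters, the left side of the claim is
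\begin{equation}\label{eq:fibres}
\sum_\xi\Pi_{\Omega_\xi}\Theta\,\Pi_{\Omega_\xi}.
\end{equation}

We first show that
\begin{equation}\label{eq:signed}
1_{\Omega_\xi}=\sum_c\gamma_c1_c,\qquad\sum_c|\gamma_c|\le2^{4k^2},
\end{equation}
where each $c\subseteq\Omega_\xi$ is a coset of $\bar V\otimes\Lambda$ for some isotropic $\Lambda$.

Split $\Omega_\xi$ according to the row space $U\le\F^k$ of $\bar X$. The subspace $\Lambda=U\cap U^\perp$ is isotropic. Fix a complement $U_0$ of $\Lambda$ in $U$, and write $\bar X=X_0+X_1$ with rows in $U_0$ and $\Lambda$ respectively. Every matrix in $X_0+\bar V\otimes\Lambda$ has the same Gram matrix $X_0X_0^{\mathsf T}=\xi$. The dot product is nondegenerate on the row space $U_0$ of $X_0$, so $X_0$ and $\xi$ have the same column space. Given $\xi$ and $U$, there are thus at most $2^{k^2}$ choices of $X_0$.

It follows that $\Omega_\xi$ is a disjoint union of at most $2^{2k^2}$ sets of the form $\{\bar X\in X_0+\bar V\otimes\Lambda:\operatorname{row}\bar X=U\}$. M\"obius inversion on the lattice of subspaces gives
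\begin{equation}
1[\operatorname{row}\bar X=U]=\sum_{U'\le U}(-1)^j2^{j(j-1)/2}\,1[\bar X\in\bar V\otimes U'],\qquad j=\dim U/U' .
\end{equation}
The intersection of $X_0+\bar V\otimes\Lambda$ with $\bar V\otimes U'$ is empty or a coset of $\bar V\otimes(\Lambda\cap U')$. This proves Eq.~\eqref{eq:signed}.

For any vectors $v_c$ and $v=\sum_c\gamma_cv_c$, Cauchy--Schwarz gives $vv^\dagger\le(\sum_c|\gamma_c|)\sum_c|\gamma_c|v_cv_c^\dagger$. Apply this to Eq.~\eqref{eq:signed}, after merging repeated cosets. Each coset is contained in only one $\Omega_\xi$. So the operator~\eqref{eq:fibres} is at most $2^{8k^2}\sum_\Lambda\sum_c\Pi_c\Theta\Pi_c$, where $c$ runs over the cosets of $\bar V\otimes\Lambda$.

The preimage of each such $c$ is a union of at most $2^{tk}$ cosets of $V\otimes\Lambda$. A second use of Cauchy--Schwarz gives the bound $2^{tk+8k^2}\sum_\Lambda\sigma_{G(M),\Lambda}$, and the lemma follows.
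\end{proof}

\subsection{Completing the proof}

\begin{lemma}\label{lem:tail}
There is an absolute constant $C_2$ such that, for $1\le k\le n$, $D\ge nk$ and any vector $\phi$,
\[
\Pr_M\Big[\,|\langle\phi|\psi_M^{\otimes k}\rangle|^2>2^{C_2k\sqrt D}\mel{\phi}{\sigma_{G(M)}}{\phi}\Big]<2^{-D}.
\]
\end{lemma}

\begin{proof}
Take $C_2=C_1+10$. If $D>n^2/9$, the event is empty, because $I\le2^{nk+k^2}\sigma_G$ and $nk+k^2\le4k\sqrt D$.

Otherwise, let $\cB$ be the event, and suppose its density is at least $2^{-D}$. Take the cell $\cC$ from Lemma~\ref{lem:cell}, and put $f(M)=\langle\phi|\psi_M^{\otimes k}\rangle$. For every $M\in\cB\cap\cC$, Lemma~\ref{lem:dom} gives
\begin{equation}
\E_\cC|f|^2\le2^{10k\sqrt D}\mel{\phi}{\sigma_{G(M)}}{\phi}<2^{-C_1k\sqrt D}|f(M)|^2 .
\end{equation}
Averaging over these $M$ contradicts Lemma~\ref{lem:cell}.
\end{proof}

\emph{Case (M).} Apply Lemma~\ref{lem:tail} with $D=n(s+2)$ to each of the at most $2^{ns}$ allowed product vectors. At most a $2^{-2n}$ fraction of pairs $(G,b)$ fail for some vector. Hence at most a $2^{-n}$ fraction of graphs fail for some vector and some $b$. This proves Eq.~\eqref{eq:dom} with $\tau_G=\sigma_G$.

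\emph{Case (U).} If $k>\log n$, then $s\ge n$, and the maximally mixed state works as $\tau_G$. Otherwise, put $q=2^k$ and $\eta=1/(2qn)$. Take as a menu an $\eta$-net of the unit sphere of $\mathbb C^q$, together with the computational basis. Its size is at most $(1+2/\eta)^{2q}+q=2^{\mathcal O(2^k\log n)}$. Let $G$ satisfy case (M) for this menu, with factor $\lambda=2^{\mathcal O(k\sqrt{ns})}$.

For each unit vector $\phi_i$, there is a menu vector $v_i$ with
\begin{equation}
\phi_i\phi_i^\dagger\le v_iv_i^\dagger+\eta I\le\phi_i\phi_i^\dagger+2\eta I .
\end{equation}
The tensor product of the middle operators is a nonnegative combination of product projectors from the menu. Therefore
\begin{equation}
\mel{\phi}{\Phi_b^{\otimes k}}{\phi}\le\lambda\Tr\Big[\sigma_G\bigotimes_i(\phi_i\phi_i^\dagger+2\eta I)\Big]=\lambda\,(1+1/n)^n\mel{\phi}{\mathcal D^{\otimes n}(\sigma_G)}{\phi},
\end{equation}
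where $\mathcal D(O)=(O+2\eta\Tr(O)I)/(1+2\eta q)$ is a self-adjoint depolarizing channel. This proves Eq.~\eqref{eq:dom} with $\tau_G=\mathcal D^{\otimes n}(\sigma_G)$. In both cases, $\tau_G=I/2^n$ when $k=1$.

\emph{Identification.} A protocol that consumes $N$ copies has $N/k$ rounds. Let $P_b$ be the law of its transcript on $\Phi_b$. Let $P_*$ be the law when every round receives $\tau_G$ instead. Equation~\eqref{eq:dom} applies to each round, conditioned on any history, so $P_b\le2^{CN\sqrt{ns}}P_*$. The success probability is then
\begin{equation}
2^{-n}\sum_bP_b(\text{output }b)\le2^{CN\sqrt{ns}-n}\sum_bP_*(\text{output }b)\le2^{CN\sqrt{ns}-n}.
\end{equation}
\qed

\section{Proof of Theorem~\ref{thm:nomem}}\label{app:nomem}

Let $G$ satisfy Theorem~\ref{thm:lower} in case (U) with $k=1$. Then $\mel{\phi}{\Phi_b}{\phi}\le\lambda2^{-n}$ for all $b$ and all unit product vectors $\phi$, where $\lambda=2^{C\sqrt{n\log n}}$.

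(a) The states $F\Phi_0+(1-F)\Phi_b$ satisfy the promise and obey the same overlap bound. Their diagonals are at pairwise distance $\sqrt2(1-F)$, so a successful estimate identifies $b$. The identification argument above gives $\lambda^N2^{-n}\ge2/3$.

(b) We use the likelihood-ratio method for learning without memory~\cite{CCHL21}. Put
\begin{equation}
\rho_*=F\Phi_0+(1-F)\frac{I}{2^n},\qquad\rho_x=\rho_*+(1-F)\frac{S_x}{2^{n+1}}\quad(x\ne0).
\end{equation}
These are states that satisfy the promise. The expectation values of $S_x$ in $\rho_*$ and $\rho_x$ differ by $(1-F)/2$. The transcript laws $P_*$ and $P_x$ must therefore have total variation distance at least $1/3$. By Pinsker's inequality, $\mathrm{KL}(P_*\Vert P_x)\ge2/9$ in natural units.

Refine each measurement into rank-one product effects, which cannot decrease this divergence. An outcome $\phi$ has likelihood ratio $1+z$, where $|z|\le|\mel{\phi}{S_x}{\phi}|/2\le1/2$. Under $\rho_*$, the conditional mean of $z$ is zero. Since $-\ln(1+z)\le-z+z^2$ in this range, the chain rule gives
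\begin{equation}
\mathrm{KL}(P_*\Vert P_x)\le\frac14\sum_{j=1}^N\E_*\mel{\phi^{(j)}}{S_x}{\phi^{(j)}}^2 ,
\end{equation}
where $\phi^{(j)}$ is the outcome of round $j$. By Parseval's identity, every unit product vector satisfies
\begin{equation}
\sum_x\mel{\phi}{S_x}{\phi}^2=2^n\sum_b\mel{\phi}{\Phi_b}{\phi}^2\le\lambda .
\end{equation}
Summing over $x\neq0$ yields $\frac29(2^n-1)\le N\lambda/4$. \qed

\twocolumngrid

\end{document}
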